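\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Two Questions Suffice for Algorithm-Assisted Binary Classification\\ with Conditionally Independent Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal sees an algorithm's score and can consult a Bayesian agent who has his own information and preferences. She can commit to any interactive protocol, has no transfers, and chooses how the agent breaks ties. We solve her problem when the state and the action are binary and the two signals are independent given the state. The signal distributions are arbitrary, and the agent's bias may be private. There are three main results. (1) Every protocol can be replaced by one that asks at most two yes-or-no questions, without changing the joint distribution of the state, the agent's type, and the action. One question is not always enough, and with three states or three actions no fixed number is. (2) The optimal payoff and an optimal protocol depend on the agent only through one curve, the payoff from delegating to him at each public belief. (3) Any improvement on persuasion and delegation must sometimes act against the agent's opinion. When the direction of his bias is known, we give a necessary and sufficient condition for persuasion and delegation to be optimal for every algorithm.
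\end{abstract}

\section{Introduction}

An organization that adopts a predictive algorithm has to decide what to do with its human experts. They know things that the algorithm does not, but they may weigh errors differently from the organization. A common arrangement automates some cases and hands the others to a human, together with some information about the score. \citet{xu} models this as a combination of persuasion and delegation, and optimizes it when the state, the action, and both signals are binary. That analysis takes the arrangement as given. The organization could instead question the human first, release information in stages, or check his answers against a score that he has not seen. What is the best system, and how complicated must it be?

Consider child-welfare screening, the leading application in \citet{xu}. Suppose that the algorithm assigns a risk of $2/3$ to 30\% of reports and $5/7$ to the rest. The agency minimizes errors, so it wants to investigate when the risk exceeds $1/2$. The caseworker's threshold is $3/4$. He learns the truth in half of the cases and nothing in the others. The algorithm alone errs in 30\% of cases. No policy of disclosure and delegation does better, and neither does any other use of one yes-or-no answer. Two answers lower the error rate to 25\%.

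We study all protocols in a model with a binary state, a binary action, and conditionally independent signals. The principal commits and has no transfers. The agent is Bayesian and breaks ties as she wishes. Theorem~\ref{thm:two} shows that two questions reproduce the outcome of any protocol. Each has the form ``would you act if the score were $s$?'', and sincere answers are optimal. The system follows the last answer in some cases and reverses it in others, without telling the agent which. Theorem~\ref{thm:sharp} shows that the result is tight. One question can be worthless where two are valuable, and a third state or a third action removes every bound on the number of questions.

We then solve the design problem. Theorem~\ref{thm:value} expresses the optimal payoff in terms of the agent's \emph{performance curve}, the payoff from delegating to him at each public belief. \citet{xu} proposes separating an agent's bias from his information as a direction for future work. Once this curve is known, no such separation is needed to design an optimal protocol. For algorithms that recommend each action some of the time, Proposition~\ref{prop:useful} says exactly when some protocol beats the algorithm alone. For agents whose bias has a known direction, Theorem~\ref{thm:pd} says exactly when persuasion and delegation are optimal for every algorithm. With known preferences, their worst-case error cost relative to the optimum is exactly the agent's bias factor (Proposition~\ref{prop:gap}).

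The closest precedent for Theorem~\ref{thm:two} is \citet{kmzl}. They show that when a privately informed receiver with linear payoffs takes the binary action himself, eliciting his type adds nothing to a public experiment; see also \citet{gs}. We use their convexity approach to incentive constraints. In our model the principal controls the action, so their equivalence fails, and we find what replaces it. \citet{kz} relate persuasion and delegation as separate problems. \citet{amw} introduce the performance curve as a sufficient statistic for automation and one-way disclosure. We show that, for a Bayesian agent, it remains sufficient under arbitrary interaction. Our value formula extends the persuasion duality of \citet{kolotilin} and \citet{dm}.

Decisions that run against the evidence are known to create incentives. They are optimal in the allocation problem of \citet{kattwinkel} and in the binary-signal jury of \citet{kw}. Checking a report against a hidden signal goes back at least to \citet{cm}. \citet{ggt} study staged elicitation from a credible agent, and \citet{iakovlev} obtains a yes-or-no report under partial commitment and state-independent preferences. To our knowledge, the bound of two questions, its failure with three states or actions, and the condition for persuasion and delegation to be optimal are new.

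\section{Problem Setting}\label{sec:model}

There are a principal (she) and an agent (he). The state $\theta$ and the action both lie in $\{0,1\}$.

\subsection{Signals and Payoffs}

The principal privately sees a calibrated score $x=\Pr(\theta=1\mid x)$. Its distribution $F$ on $[0,1]$ is arbitrary, with mean $\mu\in(0,1)$. The agent privately knows his type $\omega$, which describes his signal and his preferences. In state $\theta$ the type has distribution $G_\theta$ and is independent of $x$. Let $G=(G_0+G_1)/2$, and let $g_\theta\ge0$ be densities of $G_\theta$ with respect to $G$, with $g_0+g_1=2$.

We normalize the payoff from action $0$ to zero. Action $1$ pays the principal $k_1>0$ in state $1$ and $-k_0<0$ in state $0$. It pays the agent $v_1(\omega)>0$ and $-v_0(\omega)<0$. Define
\[
c(\omega)=\frac{g_0v_0}{g_0v_0+g_1v_1},\qquad
w(x,\omega)=k_1g_1x-k_0g_0(1-x),\qquad
W(x)=k_1x-k_0(1-x).
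\]
Weighted by likelihood, the agent's gain from action $1$ is $(g_0v_0+g_1v_1)(x-c(\omega))$, so we call $c(\omega)\in[0,1]$ his \emph{cutoff}. The principal's weighted gain is $w(x,\omega)$. Its $G$-average is $W(x)$, which vanishes at her threshold $\bar\mu_P=k_0/(k_0+k_1)$. Preferences are \emph{known} if $v_0$ and $v_1$ are constants. In that case the \emph{bias factor} is $\beta=(v_0/v_1)/(k_0/k_1)$.

The \emph{performance curve} is the principal's payoff from delegating at public belief $s$:
\[
D(s)=\int_{c(\omega)<s}w(s,\omega)\,dG+\int_{c(\omega)=s}w(s,\omega)^+\,dG .
\]
It is bounded, with $D(0)=0$ and $D(1)=W(1)$. Each type's contribution is upper semicontinuous in $s$, so $D$ is too, by Fatou's lemma. Let $H=\max\{D,W,0\}$.

\subsection{Protocols}

A \emph{protocol} is any communication procedure that ends in an action. The principal commits to her messages and to the action as functions of the score, the conversation, and private randomness. The agent best responds. A protocol has \emph{$b$ questions} if the agent's only moves are at most $b$ yes-or-no answers. The principal's messages are unrestricted. A question \emph{at $s$} asks whether the agent would take action $1$ if the score were $s$. A \emph{sincere} answer is yes if $s>c(\omega)$ and no if $s<c(\omega)$.

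Write $e(x)=(1,x)$ and $T=(1,\mu)$. If type $\omega$ obtains action $1$ with probability $a(x,\omega)$ at score $x$, his \emph{outcome} is
\[
z(\omega)=(q(\omega),m(\omega))=\int a(x,\omega)\,e(x)\,dF .
\]
Two protocols, with given best responses, are \emph{equivalent} if every type has the same outcome in both. They then induce the same joint distribution of state, type, and action.

For an affine function $\ell(x)=\alpha+\alpha'x$, write $\ell[(q,m)]=\alpha q+\alpha'm$. Type $\omega$ ranks outcomes by $m-c(\omega)q$, and the principal's payoff is $\int w(\cdot,\omega)[z(\omega)]\,dG$. Outcomes lie in the compact convex set
\[
Z=\Big\{\int a\,e\,dF:\ 0\le a\le1\Big\},
\qquad\text{where}\quad Z=T-Z,\quad \max_{z\in Z}\ell[z]=\int\ell^+dF .
\]
Let $V^*$ be the principal's highest payoff over all protocols. The algorithm alone yields $V_0=\int W^+dF$.

Under \emph{persuasion and delegation}, the principal draws a public signal from the score and then either acts or lets the agent act. We use the following theorem of \citet{blackwell} and \citet{strassen}. For finite measures $\nu$ and $F'$ on $[0,1]$, some signal drawn from $x\sim F'$ has posterior means distributed as $\nu$ if and only if
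\begin{equation}\label{eq:cx}
\int e\,d\nu=\int e\,dF',\qquad \int(s-c)^+d\nu\le\int(x-c)^+dF'\quad\text{for all }c\in[0,1].
\end{equation}
Hence the value $V_{PD}$ of persuasion and delegation is the maximum of $\int H\,d\nu$ subject to \eqref{eq:cx} with $F'=F$. This is the problem of \citet{xu}, with general signals.

\subsection{Design Choices}

\paragraph{What the agent knows.} He knows the protocol, including any rule for reversing his answers. Only the score and the principal's randomness are hidden.

\paragraph{Ties.} An indifferent agent behaves as the principal asks. This convention is built into $D$, and it applies to every class of protocols that we compare.

\paragraph{What equivalence preserves.} Equivalent protocols have the same false positive and false negative rates for every type. They may treat a particular score differently.

\section{Number of Questions}

We first represent a protocol by a curve in $Z$. We then identify curves that one question can implement, and cut an arbitrary curve into two such pieces.

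A \emph{menu} is the graph, contained in $Z$, of a continuous concave function $\phi$ on an interval $[q_0,q_1]$ with slopes in $[0,1]$. Let $P$ and $Q$ be its left and right endpoints, and let $\nu$ be the image of Lebesgue measure under $\phi'$. The pair $(P,\nu)$ determines the menu, and $Q=P+\int e\,d\nu$. The best points of the menu for cutoff $c$ are
\begin{equation}\label{eq:choice}
P+\int y(s)e(s)\,d\nu,\qquad y=1\text{ on }(c,1],\quad y=0\text{ on }[0,c),\quad y(c)\in[0,1].
\end{equation}

\begin{lemma}[Protocols are menus]\label{lem:menu}
For every protocol and best response, there is a menu in which $z(\omega)$ is a best point for $c(\omega)$, for every $\omega$.
\end{lemma}

\begin{proof}
Let $K\subseteq Z$ be the closed convex hull of the outcomes. Let $[q_0,q_1]$ be its projection on the first coordinate, and put $\phi(q)=\max\{m:(q,m)\in K\}$. This function is concave and upper semicontinuous on an interval, hence continuous. Each type can imitate every other, so $z(\omega)$ maximizes $m-c(\omega)q$ on $K$. Thus $z(\omega)$ lies on the graph, and $c(\omega)$ is a supergradient there. Every $q\in(q_0,q_1)$ lies strictly between $q(\omega)$ and $q(\omega')$ for two types, so all slopes lie in $[0,1]$.
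\end{proof}

The \emph{reflection} of a menu is its image under $z\mapsto P+Q-z$. The next proof adapts the separation argument behind Blackwell's theorem to signals that carry a sign.

\begin{lemma}[One question]\label{lem:one}
Suppose that the reflection of a menu $(P,\nu)$ lies in $Z$. Then there is a one-question protocol in which answering yes at $s$ with probability $y(s)$ yields the outcome $P+\int y\,e\,d\nu$, for every measurable $y:[0,1]\to[0,1]$.
\end{lemma}

\begin{proof}
Let $d=P+Q-T$. For affine $\ell$, the set $\{\ell>0\}$ is an upper or a lower interval of $[0,1]$. The point $P+\int_{\ell>0}e\,d\nu$ therefore lies on the menu or on its reflection, and hence in $Z$. This gives $\ell[P]+\int\ell^+d\nu\le\int\ell^+dF$. Substituting $2\ell^+=\ell+|\ell|$, and applying the result to both $\ell$ and $-\ell$, we obtain
\[
|\ell[d]|+\int|\ell|\,d\nu\le\int|\ell|\,dF .
\]
A seminorm on $\R^2$ is the support function of a symmetric compact convex set. Such a set is a limit of symmetric polygons, and each of these is a sum of segments. So every seminorm is a locally uniform limit of finite sums of functions $|\ell[\cdot]|$, and it satisfies
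\begin{equation}\label{eq:norm}
\|d\|+\int\|e(s)\|\,d\nu\le\int\|e(x)\|\,dF .
\end{equation}

Let $M$ be $[0,1]$ together with an isolated point $*$. We claim that there is a joint law of $(x,s,\sigma)\in[0,1]\times M\times\{-1,1\}$ with $x\sim F$ such that, for all Borel $B\subseteq M$,
\begin{equation}\label{eq:signed}
\E\big[\sigma e(x)\mathbf 1_{s\in B}\big]=\int_{B\cap[0,1]}e\,d\nu+d\,\mathbf 1_{*\in B}.
\end{equation}
As the law varies, the left side ranges over a convex, weak$^*$ compact set of $\R^2$-valued measures on $M$. If the right side were outside this set, separation would give a continuous $f:M\to\R^2$ with
\[
f(*)\cdot d+\int f(s)\cdot e(s)\,d\nu>\sup\E[\sigma f(s)\cdot e(x)].
\]
Put $\|z\|=\max_{s\in M}|f(s)\cdot z|$. Choosing $(s,\sigma)$ as step functions of $x$ shows that the supremum equals $\int\|e(x)\|\,dF$. The left side is at most $\|d\|+\int\|e(s)\|\,d\nu$. This contradicts \eqref{eq:norm} and proves the claim.

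The protocol draws $(s,\sigma)$ given $x$. If $s=*$, it takes action $(1+\sigma)/2$. Otherwise it asks the question at $s$, follows the answer if $\sigma=1$, and reverses it if $\sigma=-1$. With $y(*)=1$, the outcome is
\[
\E\Big[\frac{1+\sigma(2y(s)-1)}2\,e(x)\Big]
=\frac{T+d}2+\frac12\int(2y-1)e\,d\nu=P+\int y\,e\,d\nu.\qedhere
\]
\end{proof}

Ordinary disclosure averages scores. Reversal lets the principal subtract them as well. The agent then behaves as if the score were $s$, even when $s$ lies outside the range of the algorithm.

\begin{theorem}[Two questions suffice]\label{thm:two}
In the model of Section~\ref{sec:model}, every menu has a two-question protocol in which sincere answers are a best response and can deliver any best point of the menu to each type. The protocol depends only on the menu and $F$, and its first question does not depend on the score. Consequently, every protocol is equivalent to a two-question protocol with sincere answers.
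\end{theorem}

\begin{proof}
A menu with one point needs no questions. Otherwise, let $t\in[0,1]$ be the slope of the chord $PQ$, and let $\psi(q)$ be the height of the menu above this chord. The function $\psi$ is concave and vanishes at $q_0$ and $q_1$. Cut the menu at a maximizer $q^*$ of $\psi$.

We show that each piece satisfies the hypothesis of Lemma~\ref{lem:one}. Let $q_i$ be the outer endpoint of the piece. Reflecting the piece sends the point above $q$ to a point above $q_i+q^*-q$, at height $\psi(q^*)-\psi(q)$ over the chord $PQ$. We have
\[
0\le\psi(q^*)-\psi(q)\le\psi(q_i+q^*-q).
\]
The first inequality holds by the choice of $q^*$, and the second by concavity and $\psi(q_i)=0$. The reflected point thus lies between the chord and the menu. Both are in $Z$, so it is in $Z$.

Now ask the question at $t$. After a no, run the protocol of Lemma~\ref{lem:one} for the left piece. After a yes, run the protocol for the right piece. On a piece with slope measure $\nu'$, cutoff $c$ earns a constant plus $\int y(s)(s-c)\,d\nu'$. Sincere second answers are therefore optimal, and by \eqref{eq:choice} they deliver exactly the best points of that piece. The best points of the whole menu lie in the left piece if $c>t$ and in the right piece if $c<t$. If $c=t$, both first answers are sincere and both pieces contain a best point. Sincere first answers are therefore optimal too. The last statement follows from Lemma~\ref{lem:menu}.
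\end{proof}

The cut has a geometric relative in the theory of neural network depth, where every polygon is built from points by two layers of convex hulls and Minkowski sums \citep{valerdi}. Here the pieces must also be generated from the given score distribution, which is the role of Lemma~\ref{lem:one}.

\begin{theorem}[Tightness]\label{thm:sharp}
Each of the following occurs in an instance with known preferences and finite, conditionally independent signals. In parts 2 and 3 the instance depends on $b$, which is arbitrary.
\begin{enumerate}
\item With two states and two actions, two questions beat the algorithm alone, but no one-question protocol does.
\item With three states and two actions, some protocol attains the principal's first best and beats the algorithm alone, but no $b$-question protocol beats the algorithm alone.
\item With two states and three actions, some protocol attains the first best, but no $b$-question protocol does.
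\end{enumerate}
Here the first best is the principal's payoff if she observed both signals.
\end{theorem}

\begin{proof}
\emph{Part 1.} We use the example from the introduction. The joint probabilities of states $(0,1)$ are $(0.1,0.2)$ with the low score and $(0.2,0.5)$ with the high score. Let $k_0=k_1=v_1=1$ and $v_0=3$. The agent learns the state with probability $1/2$ and otherwise learns nothing. The algorithm alone always takes action $1$.

Let $\rho=(\rho_L,\rho_H)$ be the probabilities of action $0$ at the two scores. Relative to always taking action $1$, the payoffs are as follows.
\[
\begin{array}{l|c|c}
\text{Type}&\text{Agent maximizes}&20\times\text{principal's gain}\\\hline
\text{knows }\theta=0&\rho_L+2\rho_H&\rho_L+2\rho_H\\
\text{uninformed}&\rho_L+\rho_H&-\rho_L-3\rho_H\\
\text{knows }\theta=1&-2\rho_L-5\rho_H&-2\rho_L-5\rho_H
\end{array}
\]
Assigning $(0,1)$, $(1,0)$, and $(0,0)$ to the three types is incentive compatible and gains $1/20$. Theorem~\ref{thm:two} implements this with two questions.

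In a one-question protocol, the table applies message by message, with $\rho$ denoting the joint density of the message and action $0$ given each score. Mixed answers are averages, so consider pure best answers, giving $\rho,\rho',\rho''$ to the three types. Two of the types give the same answer. If $\rho=\rho'$ or $\rho=\rho''$, the last column sums to at most zero. If $\rho'=\rho''$, the uninformed type's incentive constraint gives
\[
\rho_L+2\rho_H\le2(\rho_L+\rho_H)\le2(\rho'_L+\rho'_H)\le3\rho'_L+8\rho'_H ,
\]
so the sum is again at most zero.

For the other parts, let $n=2^{b+2}$. The agent's signal $i$ and the algorithm's signal $j$ lie in $\{1,\dots,n\}$. We use one observation about $b$-question protocols. If some strategy produces an action with probability $r$ given $j$, then answering by fair coin flips produces it with probability at least $2^{-b}r$. Indeed, the coins match that strategy's answers with at least this conditional probability $2^{-b}$.

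\emph{Part 2.} Take distinct $t_1,\dots,t_n\in[1,2]$, and let $\Pr(\theta,i,j)\propto(t_j/t_i)^\theta$ for $\theta\in\{-1,0,1\}$. Put $S_{ij}=t_i/t_j+t_j/t_i$ and $\delta=\frac12\min_{i\ne j}(S_{ij}-2)>0$. Action $0$ pays zero. Action $1$ pays both players $-1$ in states $\pm1$. In state $0$ it pays the agent $3$ and the principal $2+\delta$.

At $(i,j)$, the agent's weighted gain from action $1$ is $3-S_{ij}\in[\frac12,1]$, and it is largest only when $j=i$. The principal's weighted gain is $\delta$ if $i=j$ and at most $-\delta$ otherwise. Taking action $1$ exactly when the agent's report equals $j$ is therefore incentive compatible. It attains the first best, which is positive.

In a $b$-question protocol, let $A_{ij}$ be the probability of action $1$, and let $\Delta=\sum_jA_{jj}$. Each type does at least as well as by flipping coins, so
\[
\sum_jA_{ij}\ge\sum_j(3-S_{ij})A_{ij}\ge2^{-b-1}\Delta .
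\]
Summing over $i$ gives $\sum_{i,j}A_{ij}\ge2\Delta$. The principal's weighted gain is at most $\delta(2\Delta-\sum_{i,j}A_{ij})\le0$, and she can earn zero without the agent.

\emph{Part 3.} Let $\Pr(\theta,i,j)\propto\exp(\theta(j-i)/n)$ for $\theta=\pm1$. An action $a=\pm1$ pays both players $a\theta$. Action $0$ pays the agent $n$ and the principal $\delta\in(0,\tanh(1/n))$. The unique first-best action is $\operatorname{sign}(j-i)$. If this rule is applied to a report $r$, type $i$ earns a positive multiple of
\[
u(r)=\sum_j\operatorname{sign}(j-r)\sinh\frac{j-i}n+n\cosh\frac{r-i}n .
\]
The addition formulas give
\[
u(r+1)-u(r)=2\sinh\frac{r-i+1/2}n\,\Big(n\sinh\frac1{2n}-\cosh\frac1{2n}\Big).
\]
The last factor is negative, so reporting $i$ is optimal. It earns at most $n\sinh1+n$.

Suppose that a $b$-question protocol attained the first best. Then type $j$ would obtain action $0$ surely at signal $j$, so coin flips would obtain it with probability at least $2^{-b}$ at every $j$. On the same scale, they would earn at least $n^22^{-b}-n\sinh1=4n-n\sinh1$. This exceeds $n\sinh1+n$, a contradiction.
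\end{proof}

In part 1, the protocol first asks at $5/7$ and takes action $1$ after a yes. After a no it asks at $3/4$, follows the answer at the high score, and reverses it at the low score. In part 2, the states $\pm1$ have the same payoffs. Merging them gives a binary state with conditionally correlated signals, so Theorem~\ref{thm:two} also needs its independence assumption. From now on we return to the model of Section~\ref{sec:model}.

\section{Protocol Design}

Call $(p,\ell_0,\ell_1)$ a \emph{price system} if $p$ is convex on $[0,1]$ and $\ell_0,\ell_1\le p$ are affine, with $\ell_0(0)=p(0)$ and $\ell_1(1)=p(1)$.

\begin{theorem}[Optimal protocol]\label{thm:value}
The optimal payoff over all protocols is attained, and
\begin{align}
V^*&=\max_{\text{menus }(P,\nu)}\Big\{W[P]+\int D\,d\nu\Big\}\label{eq:primal}\\
&=\inf_{\substack{\text{price systems}\\ p\ge D}}\int\big[p+(-\ell_0)^++(W-\ell_1)^+\big]\,dF .\label{eq:dual}
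\end{align}
Given $F$ and the principal's payoffs, one two-question protocol is optimal for all agents who share a performance curve.
\end{theorem}

\begin{proof}
By \eqref{eq:choice} and Fubini's theorem, the principal's payoff from a menu, with ties broken in her favor, is $W[P]+\int D\,d\nu$. Lemma~\ref{lem:menu} and Theorem~\ref{thm:two} give \eqref{eq:primal} with a supremum.

Let $P=(q_P,m_P)$, and let $\nu$ be a finite measure on $[0,1]$. We claim that $(P,\nu)$ is a menu if and only if $P\in Z$ and there is $R\in Z$ with
\begin{equation}\label{eq:lp}
P+R+\int e\,d\nu=T,\qquad m_P-cq_P+\int(s-c)^+d\nu\le\int(x-c)^+dF\quad(c\in[0,1]).
\end{equation}
For necessity, take $R=T-Q$ and note that the points \eqref{eq:choice} lie in $Z$. For sufficiency, consider the concave curve that starts at $P$ and has slope measure $\nu$. Its chord lies in $Z$. The inequalities put the curve below $\min_{c\in[0,1]}\{cq+\int(x-c)^+dF\}$, which is the upper boundary of $Z$, attained by threshold rules. Hence the curve lies in $Z$.

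The constraints \eqref{eq:lp} define a nonempty closed subset of the compact convex set $X$ of triples $(P,R,\nu)$ with $P,R\in Z$ and $\nu$ of mass at most one. The objective is upper semicontinuous, so the maximum is attained. The program involves the agent only through $D$. With Theorem~\ref{thm:two}, this proves the last statement.

For \eqref{eq:dual}, extend $p$ by $\ell_0$ to the left of $0$ and by $\ell_1$ to the right of $1$, and take its second derivative. This shows that price systems are exactly the triples with
\[
p(x)=\ell_0(x)+\int(x-c)^+d\lambda(c),\qquad \ell_1(x)=\ell_0(x)+\int(x-c)\,d\lambda(c),
\]
where $\ell_0$ is affine and $\lambda\ge0$ is a finite measure on $[0,1]$. Use $\ell_0$ and $\lambda$ as multipliers for \eqref{eq:lp}. The Lagrangian is
\[
\Lambda=\int p\,dF+(W-\ell_1)[P]-\ell_0[R]+\int(D-p)\,d\nu .
\]
Its infimum over price systems equals the objective if \eqref{eq:lp} holds, and $-\infty$ otherwise.

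By the minimax theorem of \citet{fan}, $\max\inf=\inf\max$ for a function on a product of convex sets that is affine in each argument and upper semicontinuous in the maximizing argument, which ranges over a compact set. We have
\[
\max_X\Lambda=\int\big[p+(-\ell_0)^++(W-\ell_1)^+\big]dF+\max_s\,(D(s)-p(s))^+ .
\]
Adding the last term, as a constant, to each of $p,\ell_0,\ell_1$ makes $p\ge D$ and does not increase this expression. This proves \eqref{eq:dual}.
\end{proof}

The same argument with $P=R=0$ and $H$ in place of $D$ gives the familiar persuasion formula
\begin{equation}\label{eq:pddual}
V_{PD}=\inf\Big\{\int p\,dF:\ p\text{ continuous and convex},\ p\ge H\Big\}.
\end{equation}

The curve $D$ can be measured by giving the agent cases with a known public belief and recording the payoff from his decisions. An optimal menu then solves the linear program given by \eqref{eq:primal} and \eqref{eq:lp}. The measurement may have to include beliefs that the deployed algorithm never produces, since reversal can reach them.

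\subsection{Value of the Agent}

We next ask when the agent adds anything. Suppose that $F$ puts positive probability strictly on each side of $\bar\mu_P$. Let $x_-$ be the largest point of its support in $[0,\bar\mu_P]$, and $x_+$ the smallest in $[\bar\mu_P,1]$. Let $\widehat W$ be $W^+$, interpolated linearly between $x_-$ and $x_+$.

\begin{proposition}[When the agent is useful]\label{prop:useful}
For such $F$, we have $V^*>V_0$ if and only if $D(s)>\widehat W(s)$ for some $s\in[0,1]$. In that case, one question already beats the algorithm alone.
\end{proposition}

\begin{proof}
If $D\le\widehat W$, the price system $(\widehat W,0,W)$ gives $V^*\le\int\widehat W\,dF=V_0$.

Suppose that $D(s)>\widehat W(s)$. Choose distinct support points $x_1,x_2$ as follows. If $x_-<x_+$, take these two. Otherwise take $\bar\mu_P$ and any other. Write $e(s)=\alpha_1e(x_1)+\alpha_2e(x_2)$. Then
\[
\widehat W(s)=(\alpha_1W(x_1))^++(\alpha_2W(x_2))^+ .
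\]
In the first case, this follows by checking signs for $s$ below, between, and above the two points. In the second, $W(x_1)=0$ and both sides equal $W(s)^+$.

Take small disjoint neighborhoods $U_i$ of $x_i$. Let $x_i'=\E[x\mid U_i]$, and write $e(s)=\sum_i\alpha_i'e(x_i')$. For small $\kappa>0$, select at random a mass $\kappa|\alpha_i'|$ of cases from $U_i$. In these cases ask the question at $s$, following the answer if $\alpha_i'>0$ and reversing it otherwise. Decide all other cases by the algorithm. The outcomes of yes and no differ by $\kappa e(s)$, so the agent answers sincerely. The gain over $V_0$, divided by $\kappa$, is
\[
D(s)+\sum_i\Big((-\alpha_i')^+W(x_i')-|\alpha_i'|\,\E[W^+\mid U_i]\Big).
\]
As the neighborhoods shrink, this tends to $D(s)-\sum_i(\alpha_iW(x_i))^+=D(s)-\widehat W(s)>0$.
\end{proof}

If scores come arbitrarily close to the principal's threshold, then $\widehat W=W^+$. The agent is then useful exactly when delegation beats direct action at some belief, whether or not the algorithm can induce that belief.

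\section{Policy Restrictions and Decision Quality}

An institution may be unwilling to act against its experts' opinions. Call a protocol \emph{monotone} if, for any two types, one obtains action $1$ with weakly higher probability than the other at $F$-almost every score. Persuasion and delegation, with ties broken for the principal, are monotone. They also exhaust this class.

\begin{proposition}[Ruling out reversal]\label{prop:mono}
Every monotone protocol is equivalent to a policy of persuasion and delegation.
\end{proposition}

\begin{proof}
Take the menu constructed in Lemma~\ref{lem:menu}. The rules $a(\cdot,\omega)$ are ordered by $q(\omega)$. Monotone limits as $q(\omega)$ tends to $q_0$ and $q_1$ give rules $a_0\le a_1$, with outcomes $P$ and $Q$, that bound every type's rule almost everywhere. Let $dF'=(a_1-a_0)\,dF$. Then $\int e\,dF'=Q-P=\int e\,d\nu$.

Every outcome, and hence the whole menu, lies in the compact convex set $P+\{\int a\,e\,dF':0\le a\le1\}$. Applying this to the points \eqref{eq:choice} gives \eqref{eq:cx}. Now take action $1$ with probability $a_0(x)$ and action $0$ with probability $1-a_1(x)$. In the remaining cases, send a signal with posterior means distributed as $\nu$, and delegate. The agent's optimal outcomes are exactly \eqref{eq:choice}.
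\end{proof}

We now determine when this restriction costs nothing. Call the agent \emph{reluctant} if $w(c(\omega),\omega)\ge0$ for all $\omega$. Whenever such an agent is willing to take action $1$, the principal would be too if she knew his type. Known preferences with $\beta\ge1$ are a special case. The opposite bias is covered by relabeling states and actions. Define
\[
\gamma(s)=\frac{H(s)-W(s)}s,\qquad s\in(0,1].
\]
This is the gain over always taking action $1$, per case in state $1$.

\begin{theorem}[When persuasion and delegation are optimal]\label{thm:pd}
Suppose that the agent is reluctant. Then $V_{PD}=V^*$ for every score distribution $F$ if and only if $\gamma$ is nonincreasing. Otherwise, a one-question protocol earns more than $V_{PD}$ for some binary score.
\end{theorem}

\begin{proof}
Reluctance gives $D(s)=\int\mathbf 1_{c(\omega)\le s}\,w(s,\omega)\,dG$. The integrand divided by $s$ is nonnegative and nondecreasing in $s$. Hence $H=\max\{D,W\}$, and both $H(s)/s$ and $H(s)$ are nondecreasing.

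\emph{Sufficiency.} Let $p\ge H$ be continuous and convex. Call an affine $\ell\le p$ admissible if $\ell(0)\ge W(0)$ and $\ell(1)\ge0$. The admissible lines form a compact set containing $0$ and $W$. Let $\tilde p\le p$ be their pointwise maximum.

We claim that $\tilde p\ge H$. This holds at the endpoints, since $H(0)=0$ and $H(1)=W(1)$. For $s\in(0,1)$, let $\ell$ support $p$ at $s$. If $\ell$ is admissible, we are done. Otherwise one of two cases applies.
\begin{itemize}
\item If $\ell(0)<W(0)$, let $L(x)=W(x)+\gamma(s)x$. On $[0,s]$ we have $L\le H\le p$, since $\gamma$ is nonincreasing. On $[s,1]$ we have $L\le\ell\le p$, since $L(0)>\ell(0)$ and $L(s)\le\ell(s)$. So $L$ is admissible, and $L(s)=H(s)$.
\item If $\ell(1)<0$, then $\ell$ is decreasing, so $p\ge\ell(s)\ge H(s)$ on $[0,s]$. Also $p\ge H\ge H(s)$ on $[s,1]$. So the constant $H(s)$ is admissible.
\end{itemize}
This proves the claim. Let $\ell_0$ and $\ell_1$ be admissible lines that attain $\tilde p$ at $0$ and at $1$. Comparing values at both endpoints shows that $\ell_0\ge0$ and $\ell_1\ge W$. By \eqref{eq:dual}, $V^*\le\int\tilde p\,dF\le\int p\,dF$. Formula \eqref{eq:pddual} then gives $V^*\le V_{PD}$.

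\emph{Necessity.} Suppose that $0<x<s$ and $\gamma(x)<\gamma(s)$. Then $\gamma(s)>0$, so $H(s)=D(s)$. Let $F$ put mass $u$ on $x$ and mass $u'=1-u$ on $0$, with $u'=u(1-x/s)$. Every public belief lies in $[0,x]$, and the mean belief is $ux$. Since $H(r)/r$ is nondecreasing, $V_{PD}\le uH(x)$.

Now ask the question at $s$, follow the answer at score $x$, and reverse it at score $0$. The outcomes of yes and no differ by $ue(x)-u'e(0)=(u-u')e(s)$. The payoff is therefore
\[
u'W(0)+(u-u')D(s)=uW(x)+ux\gamma(s)>uW(x)+ux\gamma(x)=uH(x).\qedhere
\]
\end{proof}

The condition fails for agents with coarse signals, including the noisy binary signals studied by \citet{xu}, whenever they are biased and ever worth delegating to.

\begin{corollary}
Suppose that preferences are known, $\beta>1$, and the agent's signal has finitely many values, none of which reveals the state. If $D(s)>W(s)^+$ for some $s$, then $V^*>V_{PD}$ for some binary score.
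\end{corollary}

\begin{proof}
Since $D(s)>0$, there is a largest cutoff $c\le s$, and $c\in(0,1)$. On $[c,s]$, the function $(D(r)-W(r))/r=-\int_{c(\omega)>c}w(r,\omega)/r\;dG$ is nonincreasing. It is positive at $s$, hence at $c$. Since $\beta>1$, types with cutoff $c$ have $w(c,\omega)>0$, so $D$ jumps up at $c$. Thus $\gamma$ jumps up at $c$, and Theorem~\ref{thm:pd} applies.
\end{proof}

To measure the loss, define the \emph{error cost} as $k_0\Pr(\theta=0,\text{ action }1)+k_1\Pr(\theta=1,\text{ action }0)$. Let $C_{PD}$ and $C^*$ be its minima over persuasion and delegation and over all protocols.

\begin{proposition}[Worst-case cost]\label{prop:gap}
With known preferences and bias factor $\beta>1$, we have $C_{PD}\le\beta C^*$. The factor $\beta$ cannot be lowered, even when both signals are binary.
\end{proposition}

\begin{proof}
Disclose the score and always delegate. The agent minimizes an error cost with $\beta k_0$ in place of $k_0$. For every decision rule, his cost lies between the principal's cost and $\beta$ times her cost. The principal therefore pays at most $\beta$ times her first-best cost, and so at most $\beta C^*$.

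For tightness, let $k_0=k_1=1$. Give states $(0,1)$ the weights $(1,1)$ at the high score and $(\eta,0)$ at the low score, where $\eta>0$ is small enough that $h=\beta(1-\eta)>1$. The agent's signal is high with probability $1$ in state $1$ and $1/h$ in state $0$. After any public signal his odds on state $1$ are at most $h<\beta$, so he always chooses action $0$. Delegation is useless, and $C_{PD}=1$ in these units.

Instead, ask one question, follow the answer at the high score, and reverse it at the low score. The high type gains $1-\beta(1-\eta)/h=0$ from a yes, so he is willing to say yes. The low type says no. The error cost is $1/h+\eta(1-1/h)$, which tends to $1/\beta$ as $\eta\to0$.
\end{proof}

\section{Discussion and Future Work}

With a binary state, a binary action, and conditionally independent signals, a committed principal never needs more than two yes-or-no answers from a Bayesian agent. She can choose the questions from his performance curve and the score distribution. The gains beyond persuasion and delegation require that she sometimes reverse his answer. An institution may have good reasons to forbid this, and \eqref{eq:dual} and \eqref{eq:pddual} let it calculate the cost of doing so.

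Three questions remain open. First, our protocols make sincere answers optimal, but it is an empirical matter whether people answer sincerely when they know that some answers will be reversed. Second, with three or more states no fixed number of questions is enough, and it would be useful to know how many are needed to come within a given distance of the optimum. Third, we have studied one agent. With several, each agent's answers can serve as a hidden score against which the others are checked, and the number of questions needed is not settled by our results.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2025)]{amw} N.~Agarwal, A.~Moehring, and A.~Wolitzky. Designing human-AI collaboration: A sufficient-statistic approach. NBER Working Paper 33949, 2025.
\bibitem[Blackwell(1953)]{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
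\bibitem[Cr\'emer and McLean(1988)]{cm} J.~Cr\'emer and R.~McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56, 1988.
\bibitem[Dworczak and Martini(2019)]{dm} P.~Dworczak and G.~Martini. The simple economics of optimal persuasion. \emph{Journal of Political Economy}, 127, 2019.
\bibitem[Fan(1953)]{fan} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.
\bibitem[Gan et~al.(2024)]{ggt} J.~Gan, A.~Ghosh, and N.~Teh. Persuading a credible agent. arXiv:2410.23989, 2024.
\bibitem[Guo and Shmaya(2019)]{gs} Y.~Guo and E.~Shmaya. The interval structure of optimal disclosure. \emph{Econometrica}, 87, 2019.
\bibitem[Iakovlev(2026)]{iakovlev} A.~Iakovlev. Adversarial elicitation. arXiv:2602.13645, 2026.
\bibitem[Kattwinkel(2020)]{kattwinkel} D.~Kattwinkel. Allocation with correlated information: Too good to be true. \emph{ACM Conference on Economics and Computation}, 2020.
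\bibitem[Kattwinkel and Winter(2024)]{kw} D.~Kattwinkel and A.~Winter. Optimal decision mechanisms for committees: Acquitting the guilty. arXiv:2407.07293, 2024.
\bibitem[Kolotilin(2018)]{kolotilin} A.~Kolotilin. Optimal information disclosure: A linear programming approach. \emph{Theoretical Economics}, 13, 2018.
\bibitem[Kolotilin et~al.(2017)]{kmzl} A.~Kolotilin, T.~Mylovanov, A.~Zapechelnyuk, and M.~Li. Persuasion of a privately informed receiver. \emph{Econometrica}, 85, 2017.
\bibitem[Kolotilin and Zapechelnyuk(2019)]{kz} A.~Kolotilin and A.~Zapechelnyuk. Persuasion meets delegation. arXiv:1902.02628, 2019.
\bibitem[Strassen(1965)]{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 1965.
\bibitem[Valerdi(2024)]{valerdi} J.~L.~Valerdi. On minimal depth in neural networks. Preprint, 2024.
\bibitem[Xu(2024)]{xu} R.~Xu. Persuasion, delegation, and private information in algorithm-assisted decisions. arXiv:2402.09384, 2024.
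\end{thebibliography}

\end{document}
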